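\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pb}{\Phi_{\mathrm{bal}}}
\newcommand{\Pt}{\Phi_{\mathrm{top}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Exact Stationarity Floors and the Critical Sparsity of\\ Sparse Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Sharpness-Aware Minimization (SSAM) perturbs only the weights selected by a binary mask. Mi et al.\ proved that it converges at rate $O(\log T/\sqrt T)$ when gradients are bounded and the radius decays like $1/\sqrt t$. Their bound does not depend on the mask, and it excludes the fixed radius used in training. We determine how the mask affects convergence at a fixed radius $\rho$. On $L$-smooth losses with gradient variance $\sigma^2$ and initial gap $\Delta$, random masks of sparsity $s$ give an average squared gradient norm of at most
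$(1-s)L^2\rho^2+4\sigma\sqrt{L\Delta/T}+4L\Delta/T$,
without bounded gradients. No mask rule improves the first term, even by a constant factor, and no constant step size improves the order of the bound. The Fisher and dynamic masks of Mi et al.\ instead have floor $L^2\rho^2$ at every sparsity. We then find the exact worst-case floor of random masks for every curvature range $[\mu,L]$ and every noise level. It exhibits a phase transition. With exact gradients and condition number $\kappa$, SSAM inherits the exact convergence of SAM if and only if $s\le4\kappa/(\kappa+1)^2$, for random masks and for Fisher masks recomputed at every step.
\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM)~\cite{foret} seeks flat minima by taking each gradient at a point displaced by a distance $\rho$ in the ascent direction. The displacement needs an extra gradient computation. To reduce this cost, Mi et al.~\cite{mi22,mi23} introduced Sparse SAM (SSAM), in which a binary mask sets a fraction $s$ of the displacement to zero. They choose the mask by Fisher information (SSAM-F) or by a drop-and-grow procedure (SSAM-D).

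Their main convergence result~\cite[Theorem 2]{mi23} assumes that gradients are bounded by $G$ and takes $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$ with $\rho_0\le G\eta_0/5$. It bounds the average squared gradient norm by $O(\log T/\sqrt T)$, as for SAM. The sparsity does not appear in the bound, because the perturbation vanishes too fast to matter. At a fixed radius, even dense SAM may stall at a nonzero gradient norm~\cite{si,adly}. We call the level that remains after long training with small steps the \emph{floor}. This raises a question:
\begin{center}
\emph{At a fixed radius, what does the mask do to the convergence of SAM?}
\end{center}

A mask shortens the perturbation, which reduces the bias of the update. It also turns the perturbation away from the gradient, which destroys the alignment that protects SAM on convex losses. We quantify both effects and show that the resulting bounds are attained.

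Our contributions are as follows.
\begin{itemize}
\item We strengthen the theorem of Mi et al.\ for arbitrary masks, removing the bounded gradient and allowing any radius schedule. For random masks, the squared floor drops from $L^2\rho^2$ to $(1-s)L^2\rho^2$ (Theorem~\ref{thm:upper}).
\item We prove that $(1-s)L^2\rho^2$ is optimal among all mask rules, that SSAM-F and SSAM-D do not attain it, and that the remaining terms have the right order (Theorem~\ref{thm:lower}).
\item We give the exact floor as a function of sparsity, curvature, noise and radius (Theorems~\ref{thm:curv} and~\ref{thm:attain}). In particular, above a critical sparsity SSAM fails on strongly convex losses on which SAM converges (Corollary~\ref{cor:crit}).
\end{itemize}

\section{Related Work}

\textbf{Convergence of SAM.}
Andriushchenko and Flammarion~\cite{af} analyze an unnormalized ascent step. The closest work to ours is that of Si and Yun~\cite{si}, who treat normalized dense SAM at a fixed radius. On nonconvex losses they obtain the additive term $L^2\rho^2$ with exact gradients or with independent batches in the two steps, and they show that its order is tight. When the two steps share a batch, they assume a Lipschitz loss and bound the average of $\E(\|\nabla f\|-L\rho)^2$ by $5L^2\rho^2+O(T^{-1/2})$. They also prove exact stationarity for noiseless convex losses. Khanh et al.~\cite{khanh} give asymptotic results, and Oikonomou and Loizou~\cite{ol25} relax the variance assumption. Adly and Le~\cite{adly} attain the level $L\rho$ exactly on a quadratic with step $1/L$. Both they and Oikonomou and Loizou~\cite{ol26} remove the deterministic floor by shrinking the perturbation near stationary points. These works concern unmasked perturbations.

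\textbf{Sparse perturbations.}
Du et al.~\cite{du} perturb a random subset of the weights. Convergence guarantees exist for Fisher masks with an adaptive optimizer~\cite{zhong} and for sampled layers~\cite{cheng}. Ueno et al.~\cite{ueno} adapt the radius to the sparsity of a pruned network. To our knowledge, no earlier work gives a tight dependence of the floor on the mask, or a sparsity threshold for convergence.

\textbf{Proof techniques.}
Theorem~\ref{thm:upper} refines the usual descent argument for biased SGD~\cite{gl,as}. Trapping SAM where the perturbed gradient vanishes is an idea from~\cite{si,park}, and two-batch counterexamples also appear in~\cite{si}. Our traps must work for exponentially many masks at once. We build them with the extension theorem of Wells and Le Gruyer~\cite{wells,legruyer,alm}, in the spirit of performance estimation~\cite{thg}. On convex losses we also need the trap to be stable, which we prove by a drift argument in the style of Hajek~\cite{hajek}. Our lower bounds on the terms that decay with $T$ use standard examples for SGD; see~\cite{ds} for general results of that kind.

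\section{Rethinking the Mask in Sparse SAM}

\subsection{Preliminary}

We minimize $f(w)=\E f(w;\xi)$ over $w\in\R^d$, where $\xi$ is a batch. We write $g(w;\xi)=\nabla f(w;\xi)$, so that $\E g(w;\xi)=\nabla f(w)$. Starting from a fixed $w_1$, SSAM draws a fresh batch $\xi_t$ and a mask $m_t\in\{0,1\}^d$, and sets
\begin{equation}\label{eq:ssam}
u_t=\frac{g(w_t;\xi_t)}{\|g(w_t;\xi_t)\|},\qquad
\epsilon_t=\rho_t\,m_t\odot u_t,\qquad
v_t=g(w_t+\epsilon_t;\xi_t),\qquad
w_{t+1}=w_t-\eta_tv_t .
\end{equation}
Here $0/0=0$, and the steps $\eta_t>0$ and radii $\rho_t$ are deterministic. Every mask has $k=pd\ge1$ ones, where $p=1-s$ is the \emph{density}. Dense SAM is the case $p=1$. Let $\mathcal F_t$ be the history before $\xi_t$ and $m_t$ are drawn, and let $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

\subsection{Rethinking the masked ascent step}

\textbf{Which part of the perturbation does harm?}
Suppose that the Hessian has eigenvalues in $[\mu,L]$, where $-L\le\mu\le L$, and put
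\[
c=\frac{L+\mu}{2},\qquad r=\frac{L-\mu}{2}.
\]
A displacement $\epsilon$ changes the gradient by $c\epsilon$ plus a vector of norm at most $r\|\epsilon\|$. The first part helps descent when $\epsilon$ is aligned with the gradient. The second part can point anywhere.

\textbf{How does a mask change the balance?}
Take exact gradients and let $a=\|m\odot u\|$. The perturbation has length $\rho a$, but its component along $u$ is only $\rho a^2$. The update can therefore lose
\begin{equation}\label{eq:loss}
\rho\,(ra-ca^2)
\end{equation}
in the gradient direction. If $c=0$, a smaller $a$ is always better. If the loss is convex, then~\eqref{eq:loss} is nonpositive at $a=1$ and becomes positive once $a<r/c$. The next section turns this one-step calculation into upper and lower bounds for whole trajectories.

\section{Methodology}

\subsection{Mask rules}

A \emph{mask rule} is any way of choosing $m_t$. It may use the objective, the history, the current batch and fresh randomness. We single out three kinds.

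\textbf{Balanced rules.} A rule is \emph{balanced} if $\E[m_t\mid\mathcal F_t,\xi_t]=p\one$. Examples are a uniformly random set of $k$ coordinates, a uniformly random selection among blocks of equal size, and a uniformly random $N{:}M$ pattern, each redrawn at every step.

\textbf{SSAM-F and SSAM-D.} These rules~\cite{mi23} refresh the mask at intervals. SSAM-F keeps the $k$ coordinates with the largest mean squared per-example gradient. SSAM-D drops some, but not all, of the active coordinates, starting with the smallest gradients, and replaces them at random.

\textbf{The top-$k$ rule.} This rule selects $k$ largest entries of $|\nabla f(w_t)|$, with ties broken arbitrarily. It is SSAM-F with a refresh at every step, when all examples have the same loss.

Throughout, $\bar p=p$ for a balanced rule and $\bar p=1$ for any other rule.

\subsection{Theoretical analysis on smooth losses}

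\begin{assumption}[Finite gap]\label{a:gap}
$f(w_1)-\inf f\le\Delta$, where $0<\Delta<\infty$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a:var}
$\E\|g(w;\xi)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.
\end{assumption}
\begin{assumption}[Curvature in {$[\mu,L]$}]\label{a:curv}
For all $x,y,\xi$,
$\ \|g(x;\xi)-g(y;\xi)-c(x-y)\|\le r\|x-y\|$.
\end{assumption}

Assumption~\ref{a:curv} says that $f(\cdot;\xi)-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f(\cdot;\xi)$ are convex. It implies that $g(\cdot;\xi)$ and $\nabla f$ are $L$-Lipschitz. For $\mu=-L$ it is just $L$-smoothness of the batch losses. Mi et al.\ state smoothness for $f$, but their proof also applies it to the batch gradient. An \emph{instance} is a stochastic loss together with a starting point.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:gap}--\ref{a:curv} hold with $\mu=-L$. For any mask rule, any radii and any steps $\eta_t<1/L$,
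\begin{equation}\label{eq:master}
\sum_{t=1}^T\eta_t\E\|\nabla f(w_t)\|^2\le2\Delta+\sum_{t=1}^T\frac{L\sigma^2\eta_t^2}{1-L\eta_t}+\bar pL^2\sum_{t=1}^T\eta_t\rho_t^2 .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $\rho_t=\rho$ and $\eta_t=\min\{1/(2L),\sqrt{\Delta/(L\sigma^2T)}\}$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(w_t)\|^2\le\bar pL^2\rho^2+4\sigma\sqrt{\frac{L\Delta}T}+\frac{4L\Delta}T .
\]
\item[(b)] If $\eta_t=\eta_0/\sqrt t$ with $\eta_0<1/L$, and $\rho_t\le\rho_0t^{-1/4}$ for any $\rho_0$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(w_t)\|^2\le\frac{2\Delta}{\eta_0\sqrt T}+\Big(\frac{L\sigma^2\eta_0}{1-L\eta_0}+\bar pL^2\rho_0^2\Big)\frac{1+\log T}{\sqrt T}.
\]
\end{enumerate}
\end{theorem}

Part (b) recovers the rate of~\cite[Theorem 2]{mi23} with no gradient bound, no restriction on $\rho_0$ and a more slowly decaying radius. Part (a) gives $O(T^{-1/2})$ for $\rho=O(\bar p^{-1/2}T^{-1/4})$. The next theorem shows that (a) is tight.

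\begin{theorem}\label{thm:lower}
Let $\mu=-L$, and fix $d$, $k=pd$ and $\rho_t=\rho>0$.
\begin{enumerate}
\item[(a)] There is a noiseless instance with bounded gradient and gap at most $8pL\rho^2$ on which, for every mask rule and all step sizes,
\[
\|\nabla f(w_t)\|^2=pL^2\rho^2\qquad\text{for all }t.
\]
\item[(b)] For every initial mask there is a noiseless instance with bounded gradient on which SSAM-F and SSAM-D satisfy $\|\nabla f(w_t)\|^2=L^2\rho^2$ for all $t$, whatever the step sizes and the refresh interval.
\item[(c)] Let $\Delta\ge8pL\rho^2$ and $T\ge\max\{2,\sigma^2/(L\Delta)\}$. For every constant step size there is an instance satisfying Assumptions~\ref{a:gap}--\ref{a:curv} on which every mask rule has
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(w_t)\|^2\ge\max\Big\{pL^2\rho^2,\ \frac\sigma{32}\sqrt{\frac{L\Delta}T},\ \frac{2L\Delta}T\Big\}.
\]
\end{enumerate}
\end{theorem}

Thus every balanced rule is minimax optimal among mask rules of the same density. In the worst case, SSAM-F and SSAM-D are worse by a factor of exactly $1/(1-s)$ in the squared floor.

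\subsection{Theoretical analysis with curvature}

We now allow any $\mu\in[-L,L]$ and keep $\rho_t=\rho>0$. For $\gamma>0$, define
\begin{equation}\label{eq:B}
B(\gamma)=\rho\Big(r\sqrt p-c\,p\,\frac{\gamma^2-\sigma^2}{\gamma^2+\sigma^2}\Big).
\end{equation}
The two floors are
\begin{equation}\label{eq:Phi}
\Pb=\inf\{\gamma>0:\gamma\ge B(\gamma)\},\qquad
\Pt=\rho\max_{\sqrt p\le a\le1}(ra-ca^2)_+ .
\end{equation}
The function $B$ is continuous and nonincreasing. So $\Pb$ is the unique positive solution of $\gamma=B(\gamma)$ if one exists, and is zero otherwise.

\begin{theorem}\label{thm:curv}
Let Assumptions~\ref{a:gap}--\ref{a:curv} hold. Suppose either that the rule is balanced and $\Phi=\Pb$, or that $\sigma=0$, the rule is top-$k$ and $\Phi=\Pt$. Put $S^2=\sigma^2+2\bar pL^2\rho^2$. For any steps $\eta_t\le1/(4L)$,
\[
\E\min_{t\le T}\|\nabla f(w_t)\|^2\le\Phi^2+\frac{4\Delta+4LS^2\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}.
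\]
For $\eta_t=\min\{1/(4L),\sqrt{\Delta/(LS^2T)}\}$, the right side is at most $\Phi^2+8S\sqrt{L\Delta/T}+16L\Delta/T$. If $\sigma=0$ and the step is constant, the minimum can be replaced by the average over $t\le T$.
\end{theorem}

For $\mu=-L$ the floors are $L\rho\sqrt p$ and $L\rho$, and Theorem~\ref{thm:lower} shows that they are attained. They cannot be lowered for any other $\mu$ either.

\begin{theorem}\label{thm:attain}
Let $-L<\mu\le L$, $\sigma\ge0$, $\rho>0$, and let $p\in(0,1]$ be rational.
\begin{enumerate}
\item[(a)] Let $0<\phi<\Pb$, and take any balanced rule of density $p$. If $\sigma>0$, assume that
\begin{equation}\label{eq:overlap}
\ip m{m'}\ge(2p^{3/2}-p)\,d\quad\text{for all masks $m,m'$ that the rule can output.}
\end{equation}
Then there are an instance satisfying Assumptions~\ref{a:gap}--\ref{a:curv} for some $\Delta$, and constants $\bar\eta,C>0$, such that for all nonincreasing steps $\eta_t\le\bar\eta$ and all $T\le\infty$,
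\[
\Pr\big(\|\nabla f(w_t)\|\ge\phi\text{ for all }t\le T\big)\ge1-\sum_{t\le T}e^{-C/\eta_t}.
\]
Condition~\eqref{eq:overlap} always holds if $p\le1/4$ or $p=1$. For every other rational $p$, it holds for some balanced rule in some dimension.
\item[(b)] Let $0<\phi<\Pt$. There are a dimension $d$, a noiseless instance satisfying the same assumptions, and $\bar\eta>0$, such that the top-$k$ rule of density $p$ has $\|\nabla f(w_t)\|\ge\phi$ for all $t$ whenever all $\eta_t\le\bar\eta$.
\end{enumerate}
\end{theorem}

The failure probability in (a) tends to zero as $T\to\infty$ for constant steps of order $T^{-1/2}$. For $\eta_t=\eta_0/\sqrt t$ it is at most $2\eta_0^2/C^2$ over the whole infinite run. All proofs are in the Supplementary Materials.

\section{Sparsity vs.\ Floor}

When $\sigma=0$ we have $\Pb=\rho(r\sqrt p-cp)_+$. Both floors then vanish exactly when $\sqrt p\ge r/c$, which gives the following threshold.

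\begin{corollary}[Critical sparsity]\label{cor:crit}
Let $\sigma=0$, $0\le\mu\le L$ and $\rho>0$, and consider a balanced rule or the top-$k$ rule. Put
\[
s^*=\frac{4\mu L}{(L+\mu)^2},\qquad\text{which equals }\frac{4\kappa}{(\kappa+1)^2}\text{ for }\kappa=L/\mu .
\]
If $s\le s^*$, the constant step of Theorem~\ref{thm:curv} gives $\frac1T\sum_{t\le T}\E\|\nabla f(w_t)\|^2=O(T^{-1/2})$ on every instance. If $s>s^*$, there is an instance on which the gradient norm stays bounded away from zero, in the sense of Theorem~\ref{thm:attain}.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Exact worst-case floors of $\|\nabla f\|$ at radius $\rho$ and density $p=1-s$.}
\label{tab:floors}
\begin{tabular}{lccc}
\toprule
Losses & Dense SAM & Balanced & Top-$k$\\
\midrule
Smooth, any $\sigma$ & $L\rho$ & $L\rho\sqrt p$ & $L\rho$\\
Convex, $\sigma=0$, $s\le3/4$ & $0$ & $L\rho(\sqrt p-p)/2$ & $L\rho(\sqrt p-p)/2$\\
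Convex, $\sigma=0$, $s>3/4$ & $0$ & $L\rho(\sqrt p-p)/2$ & $L\rho/8$\\
Strongly convex, $\sigma=0$ & $0$ & $0$ iff $s\le s^*$ & $0$ iff $s\le s^*$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Effect of sparsity.}
Table~\ref{tab:floors} lists the main cases. On convex losses, any positive sparsity creates a floor, and for balanced rules the worst sparsity is $75\%$. At the sparsity of $50\%$ favored in~\cite{mi23}, exact convergence is guaranteed precisely when $\kappa\le3+2\sqrt2$.

\textbf{Effect of noise.}
If $\sigma>0$, then $\Pb>0$ for every $\mu$ and $p$. For dense SAM with convex batch losses, $\Pb$ solves $\Phi(\Phi^2+\sigma^2)=L\rho\sigma^2$, so it has order $\min\{L\rho,(L\rho\sigma^2)^{1/3}\}$. For comparison, the convex bound of~\cite{si}, which is stated for the average squared gradient norm, contains the term $4L^2\rho^2$ however small the noise is.

\section{Conclusion}

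At a fixed radius, sparse and dense SAM have different guarantees. On smooth nonconvex losses, balanced masks reduce the squared floor by the optimal factor $1-s$, while SSAM-F and SSAM-D do not reduce it. On noiseless convex losses, masks beyond the critical sparsity create a floor that SAM does not have.

These are worst-case statements about optimization, and they do not rank masks by test accuracy. Three cases remain open. For random masks held fixed over many steps, we prove only the upper bound with $\bar p=1$. The same is true of Fisher masks with both noise and $\mu>-L$. Finally, when $\sigma>0$, $\mu>-L$ and $1/4<p<1$, the value $\Pb$ is exact for the class of balanced rules, but a particular rule violating~\eqref{eq:overlap}, such as uniform sampling, may do better.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Missing Proofs}

Write $g_t=g(w_t;\xi_t)$, $b_t=v_t-g_t$ and $\gamma_t=\|\nabla f(w_t)\|$. Assumption~\ref{a:curv} gives
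\begin{equation}\label{eq:bias}
\|b_t-c\epsilon_t\|\le r\|\epsilon_t\|,\qquad\|b_t\|\le L\|\epsilon_t\| .
\end{equation}
We always have $\|\epsilon_t\|\le\rho_t$. For a balanced rule,
\begin{equation}\label{eq:bal}
\E[\epsilon_t\mid\mathcal F_t,\xi_t]=p\rho_tu_t,\qquad
\E[\|\epsilon_t\|^2\mid\mathcal F_t,\xi_t]=p\rho_t^2\|u_t\|^2\le p\rho_t^2 .
\end{equation}
Hence $\E_t\|b_t\|^2\le\bar pL^2\rho_t^2$ for every rule. By induction the iterates have finite second moments, so all expectations of $f(w_t)$ below are finite.

\subsection{Proof of Theorem 1}

\begin{lemma}\label{lem:descent}
If $\eta_t<1/L$, then
\[
\E_tf(w_{t+1})\le f(w_t)-\frac{\eta_t}2\gamma_t^2+\frac{\eta_t}2\E_t\|b_t\|^2+\frac{L\eta_t^2\sigma^2}{2(1-L\eta_t)} .
\]
\end{lemma}

\begin{proof}
Drop the index from $\eta_t$, $v_t$ and $b_t$. Let $\bar v=\E_tv$, $\bar b=\E_tb$ and $\Var X=\E_t\|X-\E_tX\|^2$. By smoothness,
\[
\E_tf(w_{t+1})\le f(w_t)-\eta\ip{\nabla f(w_t)}{\bar v}+\frac{L\eta^2}2\big(\|\bar v\|^2+\Var v\big).
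\]
Since $\bar v=\nabla f(w_t)+\bar b$, we have $2\ip{\nabla f(w_t)}{\bar v}=\gamma_t^2+\|\bar v\|^2-\|\bar b\|^2$. Young's inequality gives
\[
\Var v\le\frac{\sigma^2}{1-L\eta}+\frac{\Var b}{L\eta}.
\]
Substitute both relations. The coefficient of $\|\bar v\|^2$ is negative, and the terms in $b$ add up to $\frac\eta2(\|\bar b\|^2+\Var b)=\frac\eta2\E_t\|b\|^2$.
\end{proof}

Taking expectations and summing gives~\eqref{eq:master}. For (a), divide by $\eta T$ to obtain the bound $\bar pL^2\rho^2+2\Delta/(\eta T)+2L\sigma^2\eta$, and insert $\eta$. For (b), use $\eta_t\ge\eta_0/\sqrt T$ on the left of~\eqref{eq:master} and $\sum_{t\le T}1/t\le1+\log T$ on the right. \qed

\subsection{Proof of Theorem 2}

We use the following extension theorem~\cite{wells,legruyer}; see~\cite[Theorem 3.4]{alm}.

\begin{lemma}[Wells, Le Gruyer]\label{lem:ext}
Let $E\subset\R^d$, $F:E\to\R$ and $H:E\to\R^d$. Suppose that for all $x,y\in E$,
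\begin{equation}\label{eq:wells}
\big|F(y)-F(x)-\tfrac12\ip{H(x)+H(y)}{y-x}\big|\le\tfrac14\|x-y\|^2-\tfrac14\|H(x)-H(y)\|^2 .
\end{equation}
Then there is a function $h$ on $\R^d$ with $1$-Lipschitz gradient such that $h=F$ and $\nabla h=H$ on $E$.
\end{lemma}

Let $U_\delta$ denote the closed ball of radius $\delta$ about the origin.

\begin{lemma}\label{lem:trap}
Let $z$ be a unit vector, $r\ge0$, $0<\beta\le R$ and $0\le\alpha\le R$. Let $\mathcal E$ be a finite set of vectors $e$ with $\|e\|=R$ and $\ip ze=\beta$. Put $\delta=\frac14\sqrt{\beta/R}\,(R-\alpha)$. There is a function $h$ with $r$-Lipschitz gradient such that $h(0)=0$, $|h|\le8rR^2$, $\|\nabla h\|\le4rR$, and
\[
\nabla h=r\alpha z\ \text{ on }U_\delta,\qquad\nabla h=0\ \text{ on }\mathcal E+U_\delta .
\]
If $\|e+e'\|^2\ge4\beta R$ for all $e,e'\in\mathcal E$, we can also require $\nabla h=0$ on $-\mathcal E+U_\delta$.
\end{lemma}

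\begin{proof}
It suffices to treat $r=1$ and multiply by $r$. Prescribe
\[
(F,H)(x)=
\begin{cases}
(\alpha\ip zx,\ \alpha z)&\text{on }E_0=U_\delta,\\
(\pm\alpha\beta/2,\ 0)&\text{on }E_\pm=\pm\mathcal E+U_\delta,\\
(0,\ 0)&\text{on }E_\infty=\{x:\|x\|\ge4R\},
\end{cases}
\]
where $E_-$ is included only under the extra hypothesis. These sets are disjoint because $\delta\le\sqrt{\beta R}/4\le R/4$. Within each set, the left side of~\eqref{eq:wells} vanishes and $H$ is constant. Four kinds of pairs remain.

\emph{Case $x\in E_0$, $y\in E_\pm$.} The left side is $\frac\alpha2|{\pm\beta}-\ip z{x+y}|\le\alpha\delta$. Since $4\delta\le R-\alpha$, we have $\|x-y\|\ge R-2\delta\ge\alpha+2\delta$. So the right side is at least $\frac14((\alpha+2\delta)^2-\alpha^2)\ge\alpha\delta$.

\emph{Case $x\in E_0$, $y\in E_\infty$.} The left side is at most $\frac R2(\|y\|+R/4)$. The right side is at least $\frac14((\|y\|-R/4)^2-R^2)$, which is larger when $\|y\|\ge4R$.

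\emph{Case $x\in E_\pm$, $y\in E_\infty$.} The left side is at most $R^2/2$, and $\|x-y\|\ge11R/4$.

\emph{Case $x\in E_+$, $y\in E_-$.} The left side is $\alpha\beta$. Since $\delta\le\sqrt\beta(\sqrt R-\sqrt\alpha)$, we have $\|x-y\|\ge2\sqrt{\beta R}-2\delta\ge2\sqrt{\alpha\beta}$, as required.

Lemma~\ref{lem:ext} now provides $h$. Every point is within distance $4R$ of $E_\infty$, where $h$ and $\nabla h$ vanish. This gives the bounds on $|h|$ and $\|\nabla h\|$.
\end{proof}

For a family $\mathcal M$ of masks of density $p$, we apply Lemma~\ref{lem:trap} with
\begin{equation}\label{eq:geom}
z=\one/\sqrt d,\qquad\mathcal E=\{\rho\,m\odot z:m\in\mathcal M\},\qquad R=\rho\sqrt p,\qquad\beta=\rho p .
\end{equation}

\textbf{Part (a).} Let $\mathcal M$ contain all masks of density $p$. Take $r=L$, $\alpha=R$, $f=h$ and $w_1=0$. The gap is at most $8LR^2$, and $\nabla f(0)=LRz$. Every mask gives $\epsilon_t\in\mathcal E$, where the gradient vanishes. Thus $w_t=0$ for all $t$.

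\textbf{Part (b).} Choose a coordinate $i$ of the initial mask. Take $h$ from Lemma~\ref{lem:trap} in dimension one, with $r=L$, $z=1$, $\mathcal E=\{\rho\}$ and $\alpha=\beta=R=\rho$. Let every example have loss $h(w^{(i)})$, where $w^{(i)}$ is coordinate $i$ of $w$, and start at $0$. There, $i$ is the only coordinate with nonzero gradient or nonzero Fisher score, so neither rule ever removes it. The perturbed gradient is $h'(\rho)=0$. Hence the iterate stays at $0$, where the gradient norm is $L\rho$.

\textbf{Part (c).} Part (a) gives the first term. The loss $\frac L2\|w\|^2$ with $\|w_1\|^2=2\Delta/L$ gives the third, since $\gamma_1^2=2L\Delta$. Put $Q=\sigma\sqrt{L\Delta/T}$. We may assume that $Q/32$ exceeds both of these terms. Then $\sigma^2>L\Delta/T$, so $Q<\sigma^2$ and $pL\rho<\sigma$. Let
\[
\eta_*=\frac Q{L\sigma^2}=\frac\Delta{QT}.
\]
The condition on $T$ gives $L\eta_*T=L\Delta/Q\ge1$.

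Consider losses $f(w;\xi)=\varphi(x)+\xi x$, where $x=\ip zw$ and $\xi$ is a centered real variable. Every mask has $\ip z{m\odot z}=p$. So for every rule, $\gamma_t=|\varphi'(x_t)|$ and
\[
x_{t+1}=x_t-\eta\Big[\varphi'\big(x_t+p\rho\sign(\varphi'(x_t)+\xi_t)\big)+\xi_t\Big].
\]

Suppose first that $\eta\le\eta_*$. Take $\xi=0$ and $\gamma^2=\Delta/(\eta T+1/(2L))\ge2Q/3$. Let $\varphi(x)=Lx^2/2$ for $|x|\le\gamma/L$ and $\varphi(x)=\gamma|x|-\gamma^2/(2L)$ otherwise. Start at $x_1=\gamma/L+\eta T\gamma$, where $\varphi(x_1)=\Delta$. The first $T$ iterates and their perturbations lie in $[\gamma/L,\infty)$. Thus $\gamma_t=\gamma$ for all $t\le T$.

Suppose now that $\eta>\eta_*$. Take $\varphi(x)=Lx^2/2$, $x_1=0$, and $\xi=\pm\sigma$ with equal probabilities. With $y_t=Lx_t$ and $\lambda=L\eta$,
\[
y_{t+1}=y_t-\lambda\big(y_t+\xi_t+pL\rho\sign(y_t+\xi_t)\big).
\]
The two possible values of $y_{t+1}$ differ by at least $2\lambda\sigma$, so its conditional variance is at least $\lambda^2\sigma^2$. If $\lambda>1/4$, then $\E y_t^2\ge\sigma^2/16$ for $t\ge2$, and the average is at least $\sigma^2/32\ge Q/32$.

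If $\lambda\le1/4$, use $|\E_t\sign(y_t+\xi_t)|\le|y_t|/\sigma$ and $pL\rho<\sigma$ to get $|\E_ty_{t+1}|\ge(1-2\lambda)|y_t|$. Therefore $\E y_{t+1}^2\ge(1-4\lambda)\E y_t^2+\lambda^2\sigma^2$, and
\[
\E y_t^2\ge\frac{\lambda\sigma^2}4\big(1-e^{-4\lambda(t-1)}\big).
\]
Here $\lambda\sigma^2\ge Q$ and $\lambda T\ge1$. At least $T/3$ indices $t\le T$ have $t-1\ge T/2$. So the average is at least $(1-e^{-2})Q/12\ge Q/32$. \qed

\subsection{Proof of Theorem 3}

\begin{lemma}\label{lem:align}
If $\gamma_t>0$, then $\displaystyle\E_t\ip{\nabla f(w_t)}{u_t}\ge\gamma_t\,\frac{\gamma_t^2-\sigma^2}{\gamma_t^2+\sigma^2}$.
\end{lemma}

\begin{proof}
Let $\chi=\ip{\nabla f(w_t)}{u_t}/\gamma_t\in[-1,1]$. Unbiasedness gives $\gamma_t=\E_t[\|g_t\|\chi]\le\E_t[\|g_t\|\chi_+]$. On $[-1,1]$ we have $\chi_+^2\le(1+\chi)/2$. By Cauchy--Schwarz,
\[
\gamma_t^2\le\E_t\|g_t\|^2\;\E_t\chi_+^2\le(\gamma_t^2+\sigma^2)\,\frac{1+\E_t\chi}2 .
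\]
Solving for $\E_t\chi$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:drift}
In both cases of Theorem~\ref{thm:curv}, $\E_t\ip{\nabla f(w_t)}{v_t}\ge\gamma_t(\gamma_t-\Phi)$ whenever $\gamma_t>\Phi$. If $\sigma=0$, this holds for every value of $\gamma_t$.
\end{lemma}

\begin{proof}
The case $\gamma_t=0$ is trivial. Otherwise,~\eqref{eq:bias} gives
\[
\E_t\ip{\nabla f(w_t)}{v_t}\ge\gamma_t^2+c\,\E_t\ip{\nabla f(w_t)}{\epsilon_t}-r\gamma_t\E_t\|\epsilon_t\| .
\]
For a balanced rule,~\eqref{eq:bal}, Jensen's inequality and Lemma~\ref{lem:align} bound this below by $\gamma_t(\gamma_t-B(\gamma_t))$. If $\gamma_t>\Pb$, then $B(\gamma_t)\le B(\gamma)\le\gamma$ for all $\gamma\in(\Pb,\gamma_t)$, so $B(\gamma_t)\le\Pb$. If $\sigma=0$, then $B$ is constant and $\Pb=B_+$.

For the top-$k$ rule with $\sigma=0$, we have $a=\|m_t\odot u_t\|\in[\sqrt p,1]$. Also $\|\epsilon_t\|=\rho a$ and $\ip{\nabla f(w_t)}{\epsilon_t}=\gamma_t\rho a^2$. The claim follows from the definition of $\Pt$.
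\end{proof}

In both cases $\Phi^2\le\bar pL^2\rho^2$, because $r+c=L$. Hence
\[
\tfrac12\E_t\|v_t\|^2\le\gamma_t^2+\sigma^2+\bar pL^2\rho^2\le(\gamma_t^2-\Phi^2)+S^2 .
\]
Moreover, $\gamma_t(\gamma_t-\Phi)\ge\frac12(\gamma_t^2-\Phi^2)$. Whenever Lemma~\ref{lem:drift} applies, smoothness therefore gives
\begin{equation}\label{eq:step}
\E_tf(w_{t+1})\le f(w_t)-\eta_t\big(\tfrac12-L\eta_t\big)(\gamma_t^2-\Phi^2)+L\eta_t^2S^2 .
\end{equation}
Let $\tau=\inf\{t:\gamma_t\le\Phi\}$, so that $\{t<\tau\}\in\mathcal F_t$. Multiply~\eqref{eq:step} by the indicator of this event, take expectations and sum over $t\le T$. The function values telescope to $f(w_1)-\E f(w_{\tau\wedge(T+1)})\le\Delta$. Since $\frac12-L\eta_t\ge\frac14$,
\[
\E\sum_{t\le T,\ t<\tau}\eta_t(\gamma_t^2-\Phi^2)\le4\Delta+4LS^2\sum_{t\le T}\eta_t^2 .
\]
On every path, the sum on the left is at least $(\min_{t\le T}\gamma_t^2-\Phi^2)\sum_{t\le T}\eta_t$. Indeed, this is immediate if $\tau>T$, and if $\tau\le T$ the latter quantity is nonpositive. This proves the first bound, and inserting the step size gives the second. If $\sigma=0$ and the step is constant, sum~\eqref{eq:step} without stopping to get the same bound for the average. \qed

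\subsection{Proof of Theorem 4}

We construct a point that is not stationary but attracts the mean SSAM update. The first lemma shows that the iterates then stay near it.

\begin{lemma}\label{lem:stay}
Let $w_1=0$, $w_{t+1}=w_t-\eta_tv_t$ and $c,D,V>0$. Suppose that whenever $\|w_t\|\le D$,
\[
\|v_t\|\le V,\qquad\E_t\ip{w_t}{v_t}\ge c\|w_t\|^2 .
\]
Put $\bar\eta=\min\{D/(4V),\,cD^2/(4V^2)\}$ and $C=7cD^2/(32V^2)$. For nonincreasing steps $\eta_t\le\bar\eta$,
\[
\Pr\big(\|w_t\|>D\text{ for some }t\le T\big)\le\sum_{t\le T}e^{-C/\eta_t}.
\]
If $\ip{w_t}{v_t}\ge c\|w_t\|^2$ holds surely on $U_D$, then the iterates never leave $U_D$, for any steps $\eta_t\le\bar\eta$.
\end{lemma}

\begin{proof}
Call $\{w:D/2<\|w\|\le D\}$ the shell. A step from $U_{D/2}$ ends in $U_{3D/4}$. For $w_t$ in the shell,
\begin{equation}\label{eq:norm}
\|w_{t+1}\|^2\le\|w_t\|^2-2\eta_t\ip{w_t}{v_t}+\eta_t^2V^2,\qquad\eta_tV^2\le c\|w_t\|^2 .
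\end{equation}
Under the sure inequality, the norm cannot increase in the shell. This proves the last claim.

For the first claim, fix $j$ and let $\lambda=c/(2\eta_jV^2)$. Take $t>j$ with $w_t$ in the shell. Since $|\ip{w_t}{v_t}|\le V\|w_t\|$, Hoeffding's lemma and~\eqref{eq:norm} give
\[
\E_te^{\lambda\|w_{t+1}\|^2}\le\exp\Big(\lambda\|w_t\|^2+\lambda\eta_t\big[-2c\|w_t\|^2+2\lambda\eta_tV^2\|w_t\|^2+\eta_tV^2\big]\Big)\le e^{\lambda\|w_t\|^2}.
\]
Let $\nu_j$ be the first time after $j$ at which the iterate is outside the shell. On the event $\|w_j\|\le D/2$, the process $\exp(\lambda\|w_{t\wedge\nu_j}\|^2)$, $t\ge j+1$, is a nonnegative supermartingale. Its initial value is at most $e^{9\lambda D^2/16}$. By the maximal inequality,
\[
\Pr\big(\|w_j\|\le D/2,\ \nu_j<\infty,\ \|w_{\nu_j}\|>D\big)\le e^{-7\lambda D^2/16}=e^{-C/\eta_j}.
\]
If the iterates leave $U_D$ by time $T$, this event occurs with $j$ equal to the last visit to $U_{D/2}$ before the first exit. A union bound completes the proof.
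\end{proof}

\textbf{The instance.}
Here $c>0$. Use~\eqref{eq:geom}, with $\mathcal M$ the family of masks that the rule can output. Fix $\gamma\in(\phi,\Pb)$ and put $q_0=\sigma^2/(\gamma^2+\sigma^2)$. The inequality $\gamma<B(\gamma)$ reads $\gamma+c\beta<rR+2c\beta q_0$. Define
\[
\theta=\frac{\gamma+c\beta}{rR+2c\beta q_0}\in(0,1),\qquad\alpha=\theta R,\qquad q=\theta q_0 .
\]
If $\sigma=0$, let $\xi=\gamma$. Otherwise let
\[
\xi=\begin{cases}
\gamma+\sigma\sqrt{q/(1-q)}&\text{with probability }1-q,\\
\gamma-\sigma\sqrt{(1-q)/q}&\text{with probability }q .
\end{cases}
\]
The second value is negative because $q<q_0$. In both cases $\xi\ne0$, $\E\xi=\gamma$, $\Var\xi=\sigma^2$ and $\E\sign\xi=1-2q$. The choice of $\theta$ thus gives
\begin{equation}\label{eq:equil}
\gamma-r\alpha=-c\beta\,\E\sign\xi .
\end{equation}

Take $h$ and $\delta>0$ from Lemma~\ref{lem:trap}. If $\sigma>0$, use the version that includes $-\mathcal E$. This is allowed, because~\eqref{eq:overlap} gives
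\[
\|e+e'\|^2=2\rho^2p+2\rho^2\ip m{m'}/d\ge4\rho^2p^{3/2}=4\beta R .
\]
Set $w_1=0$ and
\begin{equation}\label{eq:inst}
f(w;\xi)=\frac c2\|w\|^2+h(w)+(\xi-r\alpha)\ip zw .
\end{equation}
Assumption~\ref{a:curv} holds because $\nabla h$ is $r$-Lipschitz. The gradient variance is $\sigma^2$ everywhere. Finally, $f$ is bounded below because $c>0$ and $h$ is bounded.

\textbf{The dynamics near the origin.}
On $U_\delta$ we have $g(w;\xi)=cw+\xi z$. Write $u(w;\xi)=g(w;\xi)/\|g(w;\xi)\|$, so that $u(0;\xi)=\sign(\xi)z$. Since $\xi$ takes at most two values, both nonzero, we can choose
\[
0<D\le\min\Big\{\frac\delta2,\ \frac{\gamma-\phi}c,\ \frac\gamma{2c\sqrt d}\Big\}
\]
so that $\rho\|u(w;\xi)-u(0;\xi)\|\le\delta/2$ on $U_D$ for each value of $\xi$. On $U_D$ we have $\|\nabla f(w)\|=\|cw+\gamma z\|\ge\phi$. It is therefore enough to keep the iterates in $U_D$.

If $w_t\in U_D$, then $w_t+\epsilon_t\in\sign(\xi_t)\mathcal E+U_\delta$, where $\nabla h=0$. Hence
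\begin{equation}\label{eq:v}
v_t=cw_t+c\epsilon_t+(\xi_t-r\alpha)z,\qquad\|v_t\|\le V:=c(D+\rho)+\max|\xi|+r\alpha .
\end{equation}
The map $x\mapsto x/\|x\|$ is monotone, since it is a subgradient of the norm. As $g(w;\xi)-g(0;\xi)=cw$, it follows that
\begin{equation}\label{eq:mono}
\ip w{u(w;\xi)-u(0;\xi)}\ge0\qquad\text{for }w\in U_D .
\end{equation}

\textbf{Part (a).} For $w_t\in U_D$, equations~\eqref{eq:bal}, \eqref{eq:equil} and~\eqref{eq:v} give
\[
\E_tv_t=cw_t+c\beta\,\E_t\big[u(w_t;\xi_t)-u(0;\xi_t)\big].
\]
By~\eqref{eq:mono}, $\E_t\ip{w_t}{v_t}\ge c\|w_t\|^2$. Lemma~\ref{lem:stay} yields the probability bound.

It remains to check the claims about~\eqref{eq:overlap}. Its right side is nonpositive for $p\le1/4$, and it holds with equality for $p=1$. For other rational $p$, write $p=j/n$ with $n$ large. Index the $d=\binom nj$ coordinates by the $j$-element subsets of $\{1,\dots,n\}$. At each step, draw $i$ uniformly from $\{1,\dots,n\}$ and select the subsets that contain $i$. This rule is balanced and has density $p$. Any two of its masks share at least a fraction $j(j-1)/(n(n-1))$ of the coordinates. This fraction tends to $p^2$, and
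\[
p^2-(2p^{3/2}-p)=p(1-\sqrt p)^2>0 .
\]
So~\eqref{eq:overlap} holds for large $n$.

\textbf{Part (b).} First suppose that $\phi<\rho(r\sqrt p-cp)$. Use the instance~\eqref{eq:inst} with $\sigma=0$ and with $\mathcal M$ containing all masks of density $p$, in any dimension for which $pd$ is an integer. Let $w=w_t\in U_D$. Coordinate $i$ of the gradient is $g^{(i)}=cw^{(i)}+\gamma/\sqrt d$, which is positive. Because $D\le\gamma/(2c\sqrt d)$, both $g^{(i)}$ and $w^{(i)}g^{(i)}$ are increasing functions of $w^{(i)}$. So the top-$k$ mask selects $k$ largest values of $w^{(i)}g^{(i)}$, and
\[
\ip w{m_t\odot g_t}\ge p\ip w{g_t}.
\]
With~\eqref{eq:mono}, this gives $\ip w{\epsilon_t}\ge\beta\ip wz$. By~\eqref{eq:equil} and~\eqref{eq:v}, $v_t=cw+c(\epsilon_t-\beta z)$. Thus $\ip w{v_t}\ge c\|w\|^2$ surely, and the iterates never leave $U_D$ by Lemma~\ref{lem:stay}.

Now take any $\phi<\Pt$. As $d\to\infty$ with $k=pd$ an integer, the ratios $k/n$ with $k\le n\le d$ become dense in $[p,1]$. Choose $d$ and $n$ so that $p'=k/n$ satisfies $\phi<\rho(r\sqrt{p'}-cp')$. Put the preceding instance, with density $p'$, on the first $n$ coordinates. Add $\frac c2\|w''\|^2$, where $w''$ denotes the remaining coordinates, and start with $w''=0$. Assumption~\ref{a:curv} still holds. The remaining coordinates have zero gradient, so they are never selected and never move. The trajectory is that of the $n$-dimensional instance. \qed

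\subsection{Proof of Corollary 1}

The condition $s\le s^*$ is equivalent to $p\ge(r/c)^2$. In that case $ra-ca^2\le0$ for all $a\ge\sqrt p$, so both floors vanish and Theorem~\ref{thm:curv} applies. Otherwise $\rho(r\sqrt p-cp)>0$. For a balanced rule, apply Theorem~\ref{thm:attain}(a), which needs no overlap condition when $\sigma=0$. For the top-$k$ rule, apply the first case in the proof of Theorem~\ref{thm:attain}(b), which works in the given dimension. \qed

\end{document}
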